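# STING: A Lone Baiter Eliminates Forking Equilibria over Private Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The TRAP protocol of Ranchal-Pedrosa and Gramoli protects partially synchronous consensus against $k$ rational and $t$ Byzantine players, for $n>\max(\frac32k+3t,\,2(k+t))$, by paying colluders to betray their coalition. TRAP and its successors need up to linearly many players to betray together, so forking can remain an equilibrium.

We show that one betrayer is enough. Our protocol, STING, solves consensus despite $f<n/3$ Byzantine players. If $n\ge5$, $t\le f$ and
$$n>k+t+\tfrac32f,$$
then, with suitable deposits, betrayal is weakly dominant and no pure, mixed or correlated equilibrium forks. This holds even if a successful fork is never punished. We assume private authenticated channels, ideal signatures and threshold encryption, colluders who know which players are correct, and no binding side contracts. Termination is guaranteed if at most $f$ players deviate or if fraud is exposed.

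For $f\ge3$ the bound is optimal, except possibly at equality. Below it, no protocol that funds rewards from colluders' deposits makes betrayal dominant. Every such protocol also has forking $\epsilon$-equilibria for all $\epsilon>0$, once the victims of a fork can lose enough.

## 1 Introduction and Background

A partially synchronous consensus protocol that tolerates $f$ faults must decide after hearing from $n-f$ players. A coalition of $n-2f$ players can therefore lead two groups of correct players to different decisions [8]. In a payment system such a *fork* allows double spending, so self-interested players have a reason to take part.

Ranchal-Pedrosa and Gramoli [12] proposed to outbid the coalition. In their protocol TRAP, each player posts a deposit. A colluder may *bait*: it pretends to join the attack, exposes it, and is paid from the deposits of its accomplices. TRAP tolerates $t_0=\lceil n/3\rceil-1$ Byzantine players. Its main theorem covers coalitions of $k$ rational and $t$ Byzantine players with $n>\max(\frac32k+3t,2(k+t))$, and its authors ask whether this bound is tight.

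Stopping a fork in TRAP takes
$$m=\left\lfloor \tfrac{k+t-n}{2}+t_0\right\rfloor+1$$
baiters, and the analysis shows that baiting pays for a player who knows that $m-1$ others bait. When $m\ge2$, a player who expects no other betrayal cannot stop the fork and has no reason to try. Srivastava and Gujar [16] pointed out this second equilibrium. The later protocols SNARE [14] and STAKE [11] address larger coalitions, but still need many baiters. We ask how large a coalition can be if *no* equilibrium is allowed to fork.

### 1.1 Our result

Let $g$ bound what one rational player gains from a fork. Suppose that $n\ge5$, $t\le f<n/3$ and $n>k+t+\frac32f$, and that each player deposits more than $2g/(n-2f-2)$. In the model of Section 2, STING has the following properties (Theorem 4.8).

- Every strategy has a baiting version that does at least as well, whatever the others do.
- In every run that forks, some rational player would have earned strictly more by baiting *alone*. Hence no equilibrium forks.
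- A reward is paid only in runs where all correct players decide the same value, and never at a correct player's expense.

For $f=t_0$ this covers all $t\le t_0$ and $k+t\le n/2$, so TRAP's condition $n>\frac32k+3t$ disappears while the guarantee becomes stronger. Theorem 3.3 is the matching impossibility result. For example, with $n=100$ and $t=f=33$, TRAP's bound admits no rational player. STING admits $17$, and no protocol gives its guarantees for $18$. When forks are possible at all, the deposit is optimal within a factor $2+o(1)$ (Proposition 3.2(a)).

Our model differs from that of [12] in two main ways. We use threshold encryption, and we treat all cryptography as ideal. We also do not let the scheduler read messages addressed to correct players, whereas [12] gives it complete information. Some such restriction is necessary as soon as $m\ge2$ (Proposition 3.2(b)).

As in [12], rational players gain nothing by blocking termination. We do not exclude equilibria in which more than $f$ players block it anyway.

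### 1.2 Related work

The table lists the bounds stated in earlier work.

| Protocol | Byzantine tolerance | Coalition size | What prevents a fork |
|---|---|---|---|
| Quorum intersection [10, 14] | $f$ | $<n-2f$ | no fork is possible |
| pRFT [16] | $<n/4$ | $<n/2$ | penalties, even after a fork |
| TRAP [12] | $t_0$ | $<n/2$, with $\frac32k+3t<n$ | $m$ baiters |
| SNARE [14] | $t_0$; $(n-1)/5$ | about $5n/9$; about $0.73n$ | up to $\Theta(n)$ baiters |
| STAKE [11] | $t_0$ | $<n-t_0$ | up to $\Theta(n)$ baiters, and partitions that fail at random |
| **STING** | $f$ | $<n-\frac32f$ | **one baiter** |

Among the earlier rows, only the first two aim to exclude forking equilibria, and STING extends both ranges. At pRFT's Byzantine tolerance it covers coalitions of $5n/8$ rather than $n/2$. For $n=5f+1$ it covers $70\%$ of the players rather than $60\%$. The larger coalitions of SNARE and STAKE come with a guarantee conditional on joint betrayal. Theorem 3.3 shows that, with our payoffs, it cannot be upgraded to ours. Budish, Lewis-Pye and Roughgarden [3] explain why penalties after a fork are unreliable under partial synchrony.

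Several of our ingredients are known. Predecisions, hidden baits and rewards funded by deposits come from [12], and paying a secret traitor appears in [7]. The certificate round is that of [6]. Counting branches, and recovering among the unconvicted players, follow [13]. Agreeing on ciphertexts before decrypting them is used in [4], and using untappable channels against coercion goes back to [2]. We assume that colluders cannot enforce retaliation by contract; Kelkar et al. [9] study that threat.

The new step is to have the *correct recipient* of a bait encrypt it, and to decrypt in an order such that a bait either stays secret or wins.

### 1.3 Roadmap

Section 2 gives the model and Section 3 the impossibility results. Section 4 presents and analyzes STING, and Section 5 concludes. Appendix A contains a standard consensus subroutine.

## 2 Preliminaries

There are $n$ players, with inputs from a finite set containing $0$ and $1$. Time is discrete and every player takes a step at each tick. Communication is partially synchronous [8]: in each run, all messages arrive within some finite bound $\Delta$ unknown to the players. We ignore events of probability zero.

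**Failure model.** Fix integers $t\le f<n/3$ and $k\ge1$, and put
$$q=n-f,\qquad c=k+t.$$
The *coalition* $C$ consists of a set $K$ of at most $k$ rational players and a set $T$ of at most $t$ Byzantine players. The other players form the set $H$. They are *correct* and follow the protocol. As in [12], coalition members know everybody's type.

**Channels.** An *adversary* controls $T$ and schedules all messages. It may exchange messages with $K$. It sees the outputs of correct players and reads every message addressed to $C$. Of any other message it sees the sender, recipient, time and length. Channels are authenticated. A player may give away its keys, but keeps control of what it sends on its own channels.

**Cryptography.** Signatures of correct players cannot be forged. We also use an ideal form of labelled threshold encryption [15].

- Encrypting a plaintext of fixed length under a public label yields a ciphertext, which is a handle independent of the plaintext. A ciphertext has one label and one plaintext.
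- An *opening* reveals and proves the plaintext. The creator of the ciphertext can produce one.
- Each player can produce a verifiable decryption *share*. Shares from $q$ players also yield an opening.
- There is no other way to obtain an opening or to learn anything about the plaintext.

**Payoffs.** Each player has a locked deposit $\mathcal L$. A correct player decides at most once. It also outputs a ledger, in which every player has a balance that starts at $0$ and is at least $-\mathcal L$.

A run *forks* if two correct players decide differently. It *agrees* if all correct players decide the same value, and otherwise it *stalls*. A rational player receives

- its final balance, if the run agrees;
- an amount in $[-V,0]$, if the run stalls;
- an amount in $[-V,g]$, if the run forks.

Here $g>0$ and $V\ge0$. The last two amounts are set by a *payoff rule*, an arbitrary function of the adversary's view. This covers the outcomes in [12], where forkers keep their deposits and receive a share $g=\mathcal G/k$ of the loot, while victims suffer an unspecified loss. As there, the protocol may depend on $g$ but not on $V$.

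**Definition 2.1.** A protocol is

- *$f$-immune* if, whenever at most $f$ players deviate, all others decide the same value, and this value is some player's input if nobody deviates;
- *lossfree* if, in every run that agrees, the correct players' ledgers stabilize to a common vector whose sum is at most $0$ and whose entries for correct players are nonnegative;
- *exclusive* if no run forks in which a correct player records a positive balance.

All three properties are goals of [12]. The last appears in its Lemma 4.1.

**Equilibria.** A strategy maps a player's random tape and view to its next step. The tapes of the coalition and the adversary may be correlated arbitrarily. Given $K$, $T$, the inputs, an adversary and a payoff rule, a profile of strategies for $K$ is an *$\epsilon$-equilibrium* if no member can raise its expected payoff by more than $\epsilon$ by changing its own strategy. This includes mixed and correlated equilibria.

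**Definition 2.2 (dominant bait).** A protocol has a *dominant bait* if there are a constant $\gamma>0$ and a map $s_r\mapsto\hat s_r$ on strategies with the following two properties. They must hold for all $K$, $T$, inputs, adversaries, payoff rules and profiles $(s_r)_{r\in K}$.

1. No $r\in K$ loses in expectation by switching alone from $s_r$ to $\hat s_r$.
2. The gains from these unilateral switches sum to at least $\gamma\Pr[\text{fork}]$.

With a dominant bait, every $\epsilon$-equilibrium forks with probability at most $k\epsilon/\gamma$. The opposite situation is the following.

**Definition 2.3.** A protocol *admits collusion*, for a given $V$, if for every $\epsilon>0$ some $\epsilon$-equilibrium forks with probability at least $1-\epsilon$.

## 3 Impossibility of Excluding Forks for Larger Coalitions

All our attacks are built from the partition argument of [8].

**Lemma 3.1.** *Let a set $S$ of $q$ players run an $f$-immune protocol with common input $y$. Suppose that they receive nothing up to some time, and from then on promptly receive all messages from $S$ and no others. Then they all decide $y$.*

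*Proof.* The other $f$ players could be Byzantine and silent, so all of $S$ decides. Until then, the others could also be correct and slow, with input $y$. So the decision is $y$. ∎

Let $D$ be a set of correct players with input $y$ who have received nothing so far. A set of $q-|D|$ coalition members can *stage $y$ for $D$*. They start fresh copies of the protocol with input $y$, simulating the time already elapsed. Until a deadline, the adversary delivers only the messages among $D$ and these copies.

Given $\delta>0$, Lemma 3.1 lets us choose the deadline so that, if the stagers comply, $D$ decides $y$ outside an event of probability $\delta$. This event depends only on the keys and the tapes. Below, $O(\delta)$ hides constants that depend only on $n$, $g$, $\mathcal L$ and $V$.

The *two-stage attack* on disjoint sets $A$ and $B$ first stages $0$ for $A$, starting at time $0$. If $A$ has not decided $0$ by the deadline, the attack *aborts*: the adversary releases all messages, and the stagers go on following the protocol. Otherwise they stage $1$ for $B$, after which all messages are released. If everybody complies, the run forks with probability at least $1-2\delta$.

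When $c\ge n-2f$, all rational players can profit from carrying out this attack jointly. With these payoffs one therefore cannot exclude all joint deviations, as a literal reading of $\epsilon$-$(k,t)$-robustness [1] would require. What a protocol can do is give each attack a defector. The next result shows what this requires.

**Proposition 3.2.** *An $f$-immune lossfree protocol admits collusion, for every $V$, in each of the following cases.*

*(a) $f\ge1$, $c\ge n-2f$ and $\mathcal L\le g/(n-2f-1)$.*

*(b) $f\ge2$, $c\ge n-2f+2$, and the adversary is given complete information.*

*Proof.* Let every fork pay $g$ to every rational player.

(a) Use the two-stage attack with $|C|=n-2f$ and $|A|=|B|=f$. In a run that agrees, no final balance exceeds $(|C|-1)\mathcal L\le g$. So no payoff exceeds $g$, and the attack is an $O(\delta)$-equilibrium.

(b) Take $|C|=n-2f+2$ and $|A|=|B|=f-1$. Each member of $C$ runs one copy with $A$ on input $0$ and one with $B$ on input $1$. The adversary separates the two sides until both have decided. If a rational player departs from the plan, the adversary also holds all that player's messages from that tick on.

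Each side then lacks at most $f$ players. As in Lemma 3.1, each decides its own input. The run forks whatever a single player does, so the plan is an equilibrium. ∎

Private channels defeat attack (b). However, a coalition large enough to stage a third decision can respond to a betrayal after noticing it.

**Theorem 3.3.** *Let $n-\frac32f<c<n-f$. Put $e=2c-2n+3f$ and $M=\max(g,(c-1)\mathcal L)$. Then every $f$-immune lossfree protocol*

*(a) has no dominant bait, even for $V=0$;*

*(b) admits collusion for every $V\ge kM/e$.*

For $f\ge3$, larger coalitions are covered by lowering $k$ until $c=n-f-1$.

*Proof.* Take $|K|=k$ and $|T|=t$, and let $w=q-c\ge1$. Then $e=f-2w\ge1$ and $|H|=f+w=3w+e$. Split $H$ into sets $A$, $B$, $Z$ of sizes $w$, $w$, $w+e$, with inputs $0$, $1$, $1$. Note that $k\ge c-f>f-w>e$.

For $X\subseteq K$ with $|X|=e$, define an adversary $\mathcal A_X$. It directs the two-stage attack by $C$ on $A$ and $B$. If the second stage takes place and $B$ has not decided $1$ by its deadline, the adversary announces $X$. Then, before any held message is released, $C\setminus X$ stages $1$ for $Z$. This is possible because $|C\setminus X|+|Z|=q$.

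A fork pays $-V$ to the members of an announced set $X$, and $g$ in all other cases. If all rational players comply, each expects at least $g-O(\delta)$.

Now let one player $r\in K$ deviate, and let $p$ be the probability that the third stage is reached. The adversary does not use $X$ earlier, so $p$ does not depend on $X$. There are three cases.

- *The attack aborts.* Everybody except $r$ has followed the protocol. By immunity the run agrees, and by lossfreeness $r$ receives at most $0$.
- *The second stage succeeds.* Then $r$ receives $g$.
- *The third stage is reached.* Then $r$ receives at most $M$, which bounds all payoffs. If $r\in X$, it has no influence on this stage. So, outside an event of probability $\delta$, the run forks and $r$ receives $-V$.

The gain of $r$ against $\mathcal A_X$ is therefore at most
$$
-p(g+V)+O(\delta)\quad\text{if } r\in X,\qquad\qquad pM+O(\delta)\quad\text{if } r\notin X. \tag{1}
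$$

(a) Suppose that $\hat s_r$ never loses. The first bound in (1) gives $p=O(\delta)$, so $r$ gains $O(\delta)$ against every $\mathcal A_X$. This holds for all $r$. But the gains must sum to at least $\gamma(1-2\delta)$, which fails for small $\delta$.

(b) Let the adversary choose $X$ uniformly at random. Then $r\in X$ with probability $e/k$. By (1), any deviation gains at most $p(M-eV/k)+O(\delta)\le O(\delta)$. ∎

Part (b) uses large losses for victims. For exclusive protocols, a slightly weaker bound needs no losses at all. At $f=t_0$ it is about $5n/9$, the limit reached by SNARE.

**Theorem 3.4.** *If $f\ge3$ and $c\ge n-\frac43f$, every $f$-immune, lossfree and exclusive protocol admits collusion, even when every fork pays $g$ to every rational player.*

*Proof.* Let $w=\lfloor f/3\rfloor\ge1$, so that $c\ge q-w$. Split the players into $A$, $B$, $Z$, $F$ of sizes $f-w$, $f-w$, $w$, $n-2f+w$. Since $3w\le f$, the set $F\cup Z$ has at most $q-w$ members. Let it be the coalition, with $Z$ silent and $F$ running the two-stage attack on $A$ and $B$.

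Members of $Z$ cannot influence the stages, so they gain only $O(\delta)$ by deviating. Suppose that the protocol does not admit collusion. Then, for some $\delta$, some rational $r\in F$ has a deviation that pays more than $g$ with positive probability. Such a payoff must be a balance in a run that agrees. Hence there are a time $\tau$ and a value $y$ such that, with positive probability, a member of $A$ has decided $y$ and recorded a positive balance by time $\tau$.

Now let $Z$ be correct, with an input $y'\ne y$, and cut off until time $\tau$. Let the coalition be $F\cup U$, where $U\subseteq B$ has size $f-2w$. It has $q-w\le c$ members. Up to time $\tau$, everybody outside $Z$ behaves as before. Then $F\cup U$ stages $y'$ for $Z$, with a sufficiently small failure probability. With positive probability the run forks after a positive balance was recorded. This contradicts exclusivity. ∎

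## 4 STING: Excluding Forks with a Lone Baiter

Throughout this section, $n\ge5$ and
$$2c<2n-3f. \tag{2}$$
It follows that $n-2f\ge3$ and $c<q$. The net reward for baiting is
$$\mathcal R=\tfrac12(n-2f-2)\,\mathcal L .$$

### 4.1 Overview: baits that stay secret or win

A lone baiter faces three difficulties.

**It can be replaced.** If the coalition spots the baiter early, it continues without it. In STING, baits are therefore encrypted, and a list of ciphertexts is certified before any of them is opened. By (2), at most two lists can ever be certified. Once one of them contains a bait, the coalition has no spare list with which to try again.

**It can be audited.** If baiters encrypted their own baits, the coalition could demand the openings in advance. In STING, a bait is an unsigned tip sent privately to a correct player, who encrypts it. The baiter can give the coalition all its keys and still bait.

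**It can be tested.** The coalition might fake an attack in order to identify and fine disloyal members. STING opens the ciphertexts of a list one at a time and stops at the first bait. A tip thus becomes visible only when its sender is certain to be paid.

### 4.2 Baiting component: sealed tips

**Certificates.** A *quorum* is a set of $q$ players. A *certificate* for a message consists of a quorum's signatures on it. A *proof-of-fraud* (PoF) consists of certificates for $\langle\mathsf{value},v\rangle$ and $\langle\mathsf{value},v'\rangle$ with $v\ne v'$. It *convicts* the players who signed both, of whom there are at least $n-2f$. A *jury* is a set of $n-c$ players, together with a PoF that convicts none of them.

**Shows and seals.** A *show for $v$* is a message made of a certificate for $\langle\mathsf{value},v\rangle$ and a *tip* field of fixed length. The tip is *valid* if it is a certificate for another value. A show with an invalid tip still counts as a show.

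A *report naming $j$* is a pair consisting of a player $j$ and a PoF. Every other plaintext is *blank*. A *seal of $i$ for $v$* is a ciphertext with label $(i,v)$, signed by $i$. A *block for $v$* is a list of $q$ seals for $v$ from distinct players. A block $b$ is *certified* if $\langle\mathsf{block},b\rangle$ has a certificate.

**Opening.** A seal is *due* at a player who holds a certified block containing it, together with blank openings of all earlier seals of that block. A *clean proof for $v$* is a certified block for $v$ with blank openings of all its seals. A *bait proof naming $j$* is a certified block with openings up to and including its first report, where that report names $j$.

**Relaying.** A correct player relays to everybody each signed message, share and opening that it receives outside a tip field. It *holds* whatever it can assemble from these, including the contents of opened plaintexts. Thus whatever one correct player holds, all eventually hold. Tips are read only in step 3 below, and a player makes no use of its own plaintext before step 5 opens it.

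**Subroutine.** We use three separate instances of the protocol $\mathsf{Agree}$ of Appendix A. It takes a family of admissible sets and a validity predicate. It outputs only valid values. It is safe if any two admissible sets share a correct player. It is then also live, provided that all correct players start it and some of them form an admissible set.

**Algorithm 1: STING for a correct player $i$.** Steps 1–4 run once, in order. Steps 5–8 run concurrently with them and continue after $i$ decides. Only the first decision counts.

1. **Predecide.** Run $\mathsf{Agree}_1$ on the input. Quorums are admissible, and a value is valid if some player has signed it as a proposal. Let $v_i$ be the output. Sign and broadcast $\langle\mathsf{value},v_i\rangle$.
2. **Show.** On holding a certificate for $\langle\mathsf{value},v_i\rangle$, send everybody a show for $v_i$ with an empty tip.
3. **Seal.** Wait for shows for $v_i$ received directly from $q$ players. Let $Q_i$ be the first $q$ such senders, and keep the first such show of each, in order of delivery. If some of these tips are valid, let $j$ be the least sender of one, and form the report naming $j$ from the two certificates in its show. Otherwise take a fixed blank plaintext. Encrypt the plaintext and broadcast it as a seal for $v_i$.
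4. **Fix a block.** On holding $q$ seals for $v_i$ from distinct players, run $\mathsf{Agree}_2$ on the block that they form. Quorums are admissible and all blocks are valid. Sign and broadcast $\langle\mathsf{block},b\rangle$ for the output $b$.
5. **Open.** Whenever a seal is due, broadcast a share for it. If it is $i$'s own seal, broadcast its opening as well.
6. **Confirm.** On first holding a clean proof, say for $v$, sign and broadcast $\langle\mathsf{clean},v\rangle$, unless frozen. On holding a certificate for any $\langle\mathsf{clean},v\rangle$, decide $v$.
7. **Recover.** On first holding a PoF, become *frozen*. Sign and broadcast a *status* containing the clean proof confirmed in step 6, if any. A pair $(v,\Sigma)$ is valid if
   - $\Sigma$ consists of statuses from a jury;
   - $v$ comes with a certificate for $\langle\mathsf{value},v\rangle$; and
   - if $\Sigma$ contains clean proofs, then one of them is for $v$.

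   On holding a valid pair, run $\mathsf{Agree}_3$ on it, with juries admissible. Decide the value of the output pair.
8. **Settle.** Confiscate the deposit of every player convicted by a PoF, or named by a bait proof, that $i$ holds. Credit $\mathcal R+\mathcal L$ to every player so named. Each player is charged at most once and credited at most once.

A correct player signs only one value, so it is never convicted.

**Lemma 4.1.** *At most two blocks are certified. Every jury shares a correct player with every quorum and with every jury.*

*Proof.* A quorum has at least $q-|C|$ correct members, and a correct player signs at most one block. Three certified blocks would give $3(q-|C|)\le n-|C|$. This is $2|C|\ge2n-3f$, contrary to (2).

A jury avoids at least $n-2f$ members of $C$. So it has at least
$$a=(n-c)-|C|+(n-2f)$$
correct members. The number of correct players that it shares with a quorum is at least
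$$a+(q-|C|)-(n-|C|)=2n-3f-c-|C|>0.$$
Finally, $a-(q-|C|)=q-c>0$, so the same bound holds for two juries. ∎

**Lemma 4.2 (immunity).** *If at most $f$ players deviate, all others decide the output of $\mathsf{Agree}_1$, and no balance changes.*

*Proof.* Two quorums share at least $n-2f>f$ players. So $\mathsf{Agree}_1$ and $\mathsf{Agree}_2$ are safe and live, and no PoF exists. Hence nobody who follows the protocol freezes, all plaintexts are blank, and step 8 does nothing.

At least $q$ players follow the protocol. They obtain the same value $v$ and complete steps 1–3. They then obtain and certify the same block. It contains a seal of one of them, so it is a block for $v$. Their shares open its seals one after another, and they all confirm and decide $v$. If nobody deviates, the validity predicate makes $v$ an input. ∎

**Lemma 4.3.** *(a) If a correct player holds a PoF, all correct players decide.*

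*(b) If the run forks, correct players hold clean proofs for two different values.*

*Proof.* By Lemma 4.1, $\mathsf{Agree}_3$ is safe.

(a) All correct players eventually hold the PoF and send statuses, and any $n-c$ of them form a jury. Each correct player then forms a valid pair. If the statuses contain no clean proof, it takes a value from the PoF. Otherwise it takes the value of a clean proof. That block contains a correct player's seal, because $c<q$, and this player has sent the required certificate. So $\mathsf{Agree}_3$ terminates.

(b) Suppose that correct players hold clean proofs for at most one value. Every certificate for $\langle\mathsf{clean},v\rangle$ has a correct signer, who holds a clean proof for $v$. So all decisions in step 6 are equal. All decisions in step 7 are equal as well.

Suppose that $v$ is decided in step 6 and $(v',\Sigma)$ is output in step 7. By Lemma 4.1, some correct player belongs both to the quorum that confirmed $v$ and to the jury of $\Sigma$. It confirmed before freezing, so its status contains a clean proof. By validity, $\Sigma$ contains a clean proof for $v'$, which the deciding player holds. Hence $v'=v$. ∎

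**Lemma 4.4 (baiting-agreement).** *If a correct player holds a bait proof, the run agrees, whatever the coalition does.*

*Proof.* The report contains a PoF, so all correct players decide by Lemma 4.3(a). The block containing the report has no clean proof, and at most one other block is certified. By Lemma 4.3(b), the run does not fork. ∎

### 4.3 Financial component: deposits and reward

**Lemma 4.5 (lossfree reward).** *STING is lossfree and exclusive. A player named by a bait proof that a correct player holds has final balance $\mathcal R$. Every other final balance is $0$ or $-\mathcal L$.*

*Proof.* Each ledger changes at most $2n$ times, and relaying makes the final ledgers equal. The stated balances follow from step 8. Correct players are never convicted, so they end at $0$ or $\mathcal R$.

A block has at most one first report. By Lemma 4.1, at most two players are credited, for a total of at most $2(\mathcal R+\mathcal L)=(n-2f)\mathcal L$. Any bait proof contains a PoF, which confiscates at least that much. Exclusivity follows from Lemma 4.4. ∎

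No payment is ever revoked, and no consensus on the winner is needed.

**The baiting strategy.** Let $s_r$ be any strategy of a rational player $r$. The strategy $\hat s_r$ runs $s_r$ internally and makes one change to its outgoing messages. Suppose that $s_r$ sends a correct player a show for $v$ with an invalid tip. Suppose also that, at this tick or earlier, $s_r$ has sent a show for a different value. Then $\hat s_r$ replaces the tip by the certificate from that other show.

For the next two lemmas, fix the inputs, the adversary, a profile of strategies and all random tapes. Let $\rho$ be the resulting run. Let $\rho_r$ be the run in which $r$ alone switches to $\hat s_r$.

Call a correct player's seal *altered* if its plaintext differs between $\rho$ and $\rho_r$. We follow the two runs side by side, and say that $r$ *surfaces* at the first moment, if any, at which an altered seal is due at a correct player.

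**Lemma 4.6.** *Until $r$ surfaces, $\rho$ and $\rho_r$ differ only in the tips that $r$ sends to correct players and in the plaintexts of altered seals. If $r$ never surfaces, its payoff is the same in both runs. If it surfaces, then $\rho_r$ agrees and pays it $\mathcal R$.*

*Proof.* The first claim follows by induction on the steps of the runs, using four facts.

- The changed messages go only to correct players, and their lengths are unchanged.
- A correct player uses tips only to choose its plaintext. The time at which it seals and the set $Q_i$ do not depend on them.
- Ciphertexts do not depend on plaintexts.
- Before $r$ surfaces, no correct player releases a share or an opening of an altered seal. The coalition has at most $c<q$ shares of it.

So the adversary, the other coalition members and the internal copy of $s_r$ have the same views in both runs, and they act identically. Correct players send the same messages and produce the same outputs.

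If $r$ never surfaces, the decisions, the ledgers and the adversary's view coincide forever. So do the payoffs.

Suppose that $r$ surfaces. In step 3, the creator of the altered seal uses the same shows in both runs, except that $r$'s tip has become valid. This changes the plaintext only if $r$ is now the least sender of a valid tip. So in $\rho_r$ the seal contains a report naming $r$.

This seal is due at one correct player, and so eventually at its creator, who is correct and opens it. All earlier seals of the block are blank, so this yields a bait proof naming $r$. Lemmas 4.4 and 4.5 complete the proof. ∎

**Lemma 4.7.** *If $\rho$ forks, there are at least $n-2f-t$ rational players $r$ that surface in $\rho_r$.*

*Proof.* By Lemma 4.3(b), correct players in $\rho$ hold clean proofs for two values $v\ne v'$. Since $c<q$, each of the two blocks contains a seal of a correct player. Call these players $i$ and $i'$. In $\rho$, both seals are blank and become due at a correct player.

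The set $Q_i\cap Q_{i'}$ has at least $n-2f$ members. Each sent shows for both $v$ and $v'$, so none is correct. Hence at least $n-2f-t$ of them are rational. Let $r$ be one of these. By symmetry, assume that the show from $r$ used by $i$ was sent no later than the one used by $i'$.

Suppose that $r$ never surfaces. By Lemma 4.6, the same two shows are sent and used in $\rho_r$, apart from their tips. There the show to $i'$ carries a valid tip, by the definition of $\hat s_r$. So the seal of $i'$ contains a report in $\rho_r$, and is therefore altered. It also becomes due at a correct player, which is a contradiction. ∎

**Theorem 4.8.** *In the model of Section 2, let $n\ge5$, $t\le f<n/3$,*
$$n>k+t+\tfrac32f\qquad\text{and}\qquad \mathcal L>\frac{2g}{n-2f-2}.$$
*Then STING is $f$-immune, lossfree and exclusive, and all correct players decide whenever one of them holds a PoF. For every $V$, the map $s_r\mapsto\hat s_r$ is a dominant bait. Every $\epsilon$-equilibrium satisfies*
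$$\Pr[\text{fork}]\le\frac{k\,\epsilon}{(n-2f-t)(\mathcal R-g)}.$$
*In particular, every exact equilibrium forks with probability zero.*

*Proof.* The first claims are Lemmas 4.2, 4.5 and 4.3(a).

The bound on $\mathcal L$ says that $\mathcal R>g$. By Lemma 4.5, no run pays more than $\mathcal R$. By Lemma 4.6, switching to $\hat s_r$ either leaves the payoff of $r$ unchanged or makes it $\mathcal R$. So the switch does not lose, for any choice of the tapes.

If $\rho$ forks, every rational player receives at most $g$. By Lemma 4.7, at least $n-2f-t\ge1$ of them would each gain at least $\mathcal R-g$ by switching alone. Taking expectations gives Definition 2.2 with $\gamma=(n-2f-t)(\mathcal R-g)$. In an $\epsilon$-equilibrium, the gains sum to at most $k\epsilon$. ∎

Following the protocol is itself an equilibrium whenever $t+1<n-2f$, that is, unless $n=3f+1$ and $t=f$. Indeed, one rational player together with $T$ is then too small to produce a PoF, so it can obtain neither a fork nor a reward. In the remaining case, a rational player may profit by baiting Byzantine players who invite it to fork.

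**Corollary 4.9.** *In the same model, for $n\ge5$, $t\le f$ and the deposit above, the conclusions of Theorem 4.8 hold in each of the following cases:*

1. *$f=t_0$ and $k+t\le n/2$;*
2. *$f=\lceil n/4\rceil-1$ and $k+t\le5n/8$;*
3. *$n=5f+1$ and $k+t\le7n/10$;*
4. *$f=t$ and $n>\max(3t,\,k+\frac52t)$.*

*Proof.* In each case, $f<n/3$ and $k+t<n-\frac32f$. ∎

For $g=\mathcal G/k$, TRAP asks for $\mathcal L>gm/(t_0-m+1)$. When $f=t_0\ge2$, our threshold is at most $2g/(t_0-1)$. This is about twice TRAP's when $m=1$, and smaller by a factor of at least $m/2$ when $m\ge2$.

## 5 Conclusion

With private channels and ideal threshold encryption, a single baiter can stop a fork, and baiting can be made free of risk. For $n\ge5$ and $f\ge3$, an $f$-immune lossfree protocol with a dominant bait exists if $n>k+t+\frac32f$. None exists if $n<k+t+\frac32f$.

Three questions remain open. The first is the case of equality, which arises only for even $f$. The second is whether forking equilibria can be excluded for larger coalitions when victims lose little; for exclusive protocols, Theorem 3.4 leaves only the range from $n-\frac32f$ to $n-\frac43f$. The third is whether the $O(n)$ message delays spent on opening seals can be reduced to a constant with the same primitives.

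## Appendix A: Consensus over Admissible Sets

The protocol $\mathsf{Agree}$ is single-shot PBFT [5]. We include it because different players may use juries defined by different PoFs. All messages are signed and carry the instance number. Proofs of admissibility and validity are attached to the messages that need them.

Time is divided into consecutive views. View $u$ lasts $u$ ticks, and the leader rotates through all players. During view $u$, a player that has started does the following.

1. At the beginning of the view, it broadcasts $\langle\mathsf{new},u,P\rangle$. Here $P$ is the prepare certificate on which it last committed, if any. Such a message is well formed only if $P$ is absent or comes from an earlier view.
2. If it is the leader, it waits for such messages from an admissible set and broadcasts them with a proposal $x$. The proposal is the value of a highest-view prepare certificate among them, or its own input if there is none.
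3. On the leader's first proposal that obeys this rule and has a valid $x$, it broadcasts $\langle\mathsf{prepare},u,x\rangle$. These messages from an admissible set form a *prepare certificate*.
4. On a prepare certificate for $(u,x)$, it broadcasts $\langle\mathsf{commit},u,x\rangle$.

At any time, a player outputs a valid $x$ on receiving $\langle\mathsf{commit},u,x\rangle$ from an admissible set, for some $u$.

**Lemma A.1.** *Suppose that any two admissible sets, equal or not, share a correct player. Then no two correct players output different values. Suppose also that every correct player eventually starts with a valid input and can prove that some set of correct players is admissible. Then all correct players output.*

*Proof.* A correct player prepares at most once per view. So each view has prepare certificates for at most one value.

Let an admissible set commit $(u,x)$. We show by induction that every prepare certificate of a view $u'\ge u$ is for $x$. This holds for $u'=u$, because a correct committer saw a prepare certificate for $(u,x)$.

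For $u'>u$, the certificate has a correct signer, who checked a proposal supported by $\mathsf{new}$ messages from an admissible set. That set contains a correct player who committed in view $u$, and who therefore reported a certificate from view $u$ or later. So the highest reported view lies in $[u,u')$. By induction, the proposal is $x$. Every output has a prepare certificate in its view, so all outputs are equal.

For termination, take a view that has a correct leader, lasts more than $4\Delta$ ticks, and begins after the second hypothesis holds for all correct players. The leader's proposal is valid, since it is either its input or a value that a correct player prepared. All four steps complete within the view, and every correct player outputs. ∎
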